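\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\def\eps{\varepsilon}
\def\Ric{\mathrm{Ric}}
\def\Scal{\mathrm{Scal}}
\def\vol{\mathrm{vol}}
\def\dd{\,\mathrm{d}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE\bf Coarse Scalar Curvature of Hypergraphs via Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Asoodeh, Gao and Evans that the coarse scalar curvature of a hyperedge sampled from a small geodesic ball is asymptotically bounded below by a multiple of the scalar curvature. To first order, moving the center of a geodesic ball translates the ball in normal coordinates, and one integration by parts then gives the transport estimate. The proof does not invoke Ollivier's expansion, the theory of Riemannian medians or the barycenter theorem. The same computation yields the matching upper bound, which those authors conjectured.
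\end{abstract}

\section{Introduction}
Hypergraphs record interactions among any number of vertices, and several notions of curvature have been proposed to describe their geometry \cite{AGE,EJ,CDR}. Many descend from Ollivier's coarse Ricci curvature \cite{Oll}, which compares the distance between two points with the transport distance between random steps taken from them. A basic test for such a notion is whether it recovers smooth curvature on samples from a manifold. For graphs, results of this kind are known for Ricci curvature \cite{GTW} and for scalar curvature \cite{HB}.

Asoodeh, Gao and Evans \cite{AGE} defined the \emph{coarse scalar curvature} $\kappa(E)$ of a hyperedge by multi-marginal optimal transport. Their main result \cite[Theorem 3]{AGE} concerns hyperedges $E_N$ sampled from a ball $B(\bar x,\eps)$ in a $d$-dimensional manifold, and asserts that
\begin{equation}\label{eq:AGE}
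\limsup_{N\to\infty}\kappa(E_N)\ge\frac{\eps^2}{2(d+2)}\Scal(\bar x)+O(\eps^3).
\end{equation}
Their proof draws on the equivalence of multi-marginal transport with the barycenter problem \cite{CE}, on the theory of Riemannian medians, and on second-order expansions of two moments. Its geometric core is quoted: it is Ollivier's expansion of the Wasserstein distance between two balls \cite[Example 7]{Oll}, which goes back to von Renesse and Sturm \cite{vRS}. That expansion is proved by matching the balls through parallel transport, estimating the resulting geodesic quadrilaterals, and accounting for the failure of the matching to preserve the measures. Arnaudon, Li and Petko \cite{ALP} give a detailed treatment, which also allows weights. Braun and Li \cite{BL} use Moser flows for a Lorentzian analogue.

This paper proves \eqref{eq:AGE}, core included, from the Taylor expansion of the metric and Kantorovich--Rubinstein duality. We differentiate the average of a Lipschitz function over a ball with respect to the center, and integrate by parts once. No map between balls is constructed, so there are no quadrilaterals to estimate and no marginals to repair. Rotational symmetry replaces the moment expansions, and the triangle inequality for antipodal points replaces the medians. Since our derivative formula is an identity, it also gives the reverse inequality conjectured in \cite[Section V]{AGE}.

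Several ideas are borrowed. Comparing every vertex with the center and then averaging is the plan of \cite{AGE}. The statement of Lemma~\ref{lem:W} is one half of Ollivier's expansion. Gigli and Mantegazza \cite{GM} represent the derivative of the heat kernel in its base point by a vector field, which they obtain from an elliptic equation; for balls we write such a field down explicitly. The weight $\eps^2-|w|^2$ in that field is used in \cite{ALP} to adapt a transport map to a potential. The test functions for the reverse inequality are Taylor polynomials of the signed distance functions in \cite{Oll,ALP}.

Section~\ref{sec:def} fixes notation and definitions. Section~\ref{sec:main} contains the whole proof of \eqref{eq:AGE}. Section~\ref{sec:upper} proves the conjecture, Section~\ref{sec:ex} gives examples that explain the sampling hypothesis, and Section~\ref{sec:end} concludes.

\section{Coarse Scalar Curvature via Multi-Marginal Optimal Transport}\label{sec:def}

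\subsection{Notations}
Let $(M,g)$ be a smooth, connected, complete Riemannian manifold of dimension $d$, with distance $d_M$. For $a,w\in T_xM$, let $K_x(a,w)$ be $|a\wedge w|^2$ times the sectional curvature of their span. It is a quadratic form in each argument, and $K_x(a,w+ta)=K_x(a,w)$. For an orthonormal basis $(e_i)$, put
\[
\Ric_x(v,v)=\sum_i K_x(v,e_i),\qquad \Scal(x)=\frac1d\sum_i\Ric_x(e_i,e_i).
\]
As in \cite{AGE}, $\Scal$ is the mean of $\Ric$ over unit vectors.\footnote{The displayed definition of $\Ric$ in \cite{AGE} has an extra factor $1/(d-1)$, but the proof there uses Ollivier's formula, which holds for the usual $\Ric$. We follow the proof. With the extra factor, the coefficient in \eqref{eq:AGE} should be multiplied by $d-1$.}

Normal coordinates at $x$ identify $\exp_x w$ with $w\in T_xM$. We write $|a|$ for the Euclidean length of a coordinate vector, $|a|_g$ for its Riemannian length at the point $w$, and $\mathrm{d}\vol=\theta(w)\dd w$. The classical Taylor expansions of these smooth quantities are \cite[Chapter II]{Sak}
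\begin{equation}\label{eq:taylor}
|a|_g^2=|a|^2-\tfrac13K_x(a,w)+O(|a|^2|w|^3),\qquad
\theta(w)=1-\tfrac16\Ric_x(w,w)+O(|w|^3).
\end{equation}

We fix $\bar x\in M$ and take $\eps>0$ sufficiently small; in particular, the injectivity radius exceeds $10\eps$ on $B(\bar x,10\eps)$. The threshold for $\eps$ and the constants in $O(\cdot)$ depend only on the metric near $\bar x$, and are uniform for $\bar x$ in a compact set.

Let $m_x$ be the normalized volume on $B(x,\eps)$, and let $Af(x)=\int f\dd m_x$. In normal coordinates at $x$ this ball is $D=\{|w|<\eps\}$. Let $\lambda$ be the normalized Lebesgue measure on $D$. By \eqref{eq:taylor}, $\theta$ is $1+O(\eps^2)$ on $D$ and is even up to $O(\eps^3)$. Hence
\begin{equation}\label{eq:sym}
m_x=(1+O(\eps^2))\lambda,\qquad\text{and}\qquad
\int h\dd m_x=O(\eps^3)\sup|h|\quad\text{for odd }h.
\end{equation}

\subsection{Coarse Scalar Curvature}
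\begin{definition}[\cite{AGE}]
For $E=\{x_1,\dots,x_n\}\subset M$ with $n\ge2$, set
\[
c(\xi_1,\dots,\xi_n)=\inf_{z\in M}\sum_i d_M(\xi_i,z),\qquad
W_1(E)=\inf\mathbb{E}\,c(\xi_1,\dots,\xi_n),
\]
where the last infimum runs over all joint laws with $\xi_i\sim m_{x_i}$. With $c(E)=c(x_1,\dots,x_n)$, the \emph{coarse scalar curvature} of $E$ is $\kappa(E)=1-W_1(E)/c(E)$.
\end{definition}

We need two textbook facts about the ordinary Wasserstein distance between probability measures supported in a fixed compact set. First, $W_1(\mu,\nu)$ is the supremum of $\int f\dd\mu-\int f\dd\nu$ over $1$-Lipschitz $f$ \cite[Theorem 1.14]{Vil}. Second, $W_1$ metrizes weak convergence \cite[Theorem 7.12]{Vil}.

\section{The Lower Bound in a Riemannian Manifold Setting}\label{sec:main}
In the sampling model of \cite{AGE}, $M$ has finite volume and $V_N$ consists of the first $N$ terms of an i.i.d.\ uniform sequence in $M$. The hyperedges are the subsets of $V_N$ of diameter less than $2\eps$. Inequality \eqref{eq:AGE} is stated there for hyperedges $E_N\subset V_N$ such that
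\begin{itemize}
\item[] (H1) $E_N\subsetneq E_{N+1}$ for large $N$;
\item[] (H2) the Riemannian medians of the $E_N$, that is, the minimizers in $c(E_N)$, converge to $\bar x$;
\item[] (H3) $E_N\subset B(\bar x,\eps)$ for large $N$.
\end{itemize}
The proof in \cite{AGE} applies the law of large numbers to $E_N$. We isolate the property used in that step, which will be our only assumption.

\begin{definition}
Finite sets $E_N\subset B(\bar x,\eps)$ are \emph{equidistributed} if the uniform probability measures $\mu_N$ on $E_N$ converge weakly to $m_{\bar x}$.
\end{definition}

We start with two lemmas on moving the center of a ball. Given $x\in B(\bar x,\eps)$ and a unit vector $v\in T_xM$, define a vector field on $D$, in normal coordinates at $x$, by
\[
X(w)=v-\psi(w)\,b,\qquad\text{where}\quad \psi(w)=\tfrac16(\eps^2-|w|^2),\quad \langle b,\cdot\rangle=\Ric_x(v,\cdot).
\]

\begin{lemma}\label{lem:der}
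If $f$ is $1$-Lipschitz on $B(\bar x,4\eps)$, then
\begin{align}
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}Af(\exp_x tv)&=\int \mathrm{d}f(X)\dd m_x+O(\eps^3),\label{eq:der}\\
\int|X|_g\dd m_x&=1-\frac{\eps^2}{2(d+2)}\Ric_x(v,v)+O(\eps^3).\label{eq:len}
\end{align}
\end{lemma}
\begin{proof}
Subtract a constant from $f$ so that $Af(x)=0$. Then $|f|\le2\eps$ on $D$.

On the annulus $\eps/2\le|w|\le2\eps$, the functions $d_M(tv,w)$ and $|w-tv|$ are smooth for small $t$. At $t=0$ both have value $|w|$ and $t$-derivative $-\langle v,w\rangle/|w|$. So, for fixed $\eps$, the geodesic ball $B(tv,\eps)$ and the translate $D+tv$ differ by a set of volume $o(t)$, and
\[
\int_{B(tv,\eps)}f\dd\vol=\int_D(f\theta)(w+tv)\dd w+o(t)=t\int_D\partial_v(f\theta)\dd w+o(t).
\]
The last step uses $\int_Df\theta=0$ and dominated convergence, since $f\theta$ is Lipschitz. The derivative in \eqref{eq:der} therefore exists and equals $\int_D(\theta\,\partial_vf+f\,\partial_v\theta)\big/\int_D\theta$.

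By \eqref{eq:taylor}, both $\partial_v\theta$ and $\partial_b(\psi\theta)$ equal $-\frac13\langle b,w\rangle+O(\eps^2)$. Replacing the former by the latter changes the quotient by $O(\eps^3)$. Since $\psi$ vanishes on $\partial D$, integration by parts gives $\int_Df\,\partial_b(\psi\theta)=-\int_D\psi\theta\,\partial_bf$. This proves \eqref{eq:der}.

Again by \eqref{eq:taylor},
\[
|X|_g=1-\psi(w)\Ric_x(v,v)-\tfrac16K_x(v,w)+O(\eps^3).
\]
Put $s=\eps^2/(d+2)$. From $\int w_iw_j\dd\lambda=s\delta_{ij}$ we get $\int\psi\dd\lambda=s/3$ and $\int K_x(v,w)\dd\lambda=s\,\Ric_x(v,v)$. Passing from $\lambda$ to $m_x$ changes these integrals by $O(\eps^4)$. As $\frac13+\frac16=\frac12$, this proves \eqref{eq:len}.
\end{proof}

From now on, points $y\in B(\bar x,\eps)$ are written in normal coordinates at $\bar x$, so that $|y|=d_M(\bar x,y)$. Put
\[
q(y)=\frac{\eps^2}{2(d+2)}\frac{\Ric_{\bar x}(y,y)}{|y|^2},\qquad q(0)=0,\qquad
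\bar q=\frac{\eps^2}{2(d+2)}\Scal(\bar x).
\]

\begin{lemma}\label{lem:W}
For $y\in B(\bar x,\eps)$ we have $W_1(m_y,m_{\bar x})\le|y|\,(1-q(y)+O(\eps^3))$.
\end{lemma}
\begin{proof}
Let $y\ne\bar x$ and let $f$ be $1$-Lipschitz on $B(\bar x,4\eps)$. Apply the mean value theorem to $Af$ along the geodesic from $\bar x$ to $y$, on which the Ricci curvature of the unit tangent varies by $O(\eps)$. By Lemma~\ref{lem:der}, at some point $x$ of this geodesic, with unit tangent $v$,
\begin{equation}\label{eq:mvt}
\frac{Af(y)-Af(\bar x)}{|y|}=\int\mathrm{d}f(X)\dd m_x+O(\eps^3)
\le\int|X|_g\dd m_x+O(\eps^3)=1-q(y)+O(\eps^3).
\end{equation}
Take the supremum over $f$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\eps>0$ be sufficiently small. Every equidistributed sequence $E_N\subset B(\bar x,\eps)$ satisfies
\begin{equation}\label{eq:main}
\liminf_{N\to\infty}\kappa(E_N)\ge\frac{\eps^2}{2(d+2)}\Scal(\bar x)+O(\eps^3).
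\end{equation}
In the sampling model, almost surely, \eqref{eq:main} holds for every sequence of hyperedges obtained by deleting $o(N)$ points from $V_N\cap B(\bar x,\eps)$. In particular, it holds under (H1) and (H3).
\end{theorem}
\begin{proof}
Write $E_N=\{x_1,\dots,x_n\}$ and $L=\int|y|\dd m_{\bar x}(y)$. By \eqref{eq:sym}, $L\ge\eps/3$.

\emph{The numerator.} Draw $\zeta\sim m_{\bar x}$. Given $\zeta$, draw the $\xi_i$ independently so that each $(\xi_i,\zeta)$ is an optimal coupling of $m_{x_i}$ and $m_{\bar x}$. Taking $z=\zeta$ in the cost gives $W_1(E_N)\le\sum_iW_1(m_{x_i},m_{\bar x})$. By Lemma~\ref{lem:W} and equidistribution,
\[
\limsup_{N\to\infty}\frac{W_1(E_N)}n\le\int|y|(1-q(y))\dd m_{\bar x}+O(\eps^4).
\]
The function $|y|(q(y)-\bar q)$ is $O(\eps^3)$ and has mean zero on every Euclidean sphere about $0$. So \eqref{eq:sym} gives
\begin{equation}\label{eq:avg}
\int|y|(1-q(y))\dd m_{\bar x}=L(1-\bar q)+O(\eps^5).
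\end{equation}

\emph{The denominator.} For any $z\in M$, the triangle inequality gives $d_M(z,y)+d_M(z,-y)\ge d_M(y,-y)=2|y|$ and $|d_M(z,y)-d_M(z,-y)|\le2\eps$. Thus the even part of $d_M(z,\cdot)$ is at least $|y|$, and its odd part is bounded by $\eps$. By \eqref{eq:sym},
\[
\frac{c(E_N)}n\ge\inf_z\int d_M(z,y)\dd m_{\bar x}(y)-W_1(\mu_N,m_{\bar x})\ge L-O(\eps^4)-W_1(\mu_N,m_{\bar x}).
\]
The last term tends to $0$. Dividing the two estimates proves \eqref{eq:main}.

\emph{Sampling.} By the strong law of large numbers, the empirical measure of $V_N$ almost surely converges weakly to the normalized volume. The boundary of $B(\bar x,\eps)$ is null. So on this event, whatever $\bar x$ is, the sets $V_N\cap B(\bar x,\eps)$ are equidistributed and have $(p+o(1))N$ points, where $p=\vol(B(\bar x,\eps))/\vol(M)>0$. Deleting $o(N)$ points preserves equidistribution. Finally, (H1) gives $|E_N|\ge N-N_0$ for some $N_0$, so at most $N_0$ points are deleted in that case.
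\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem 3]{AGE}. It has $\liminf$ in place of $\limsup$ and does not need (H2).

\begin{remark}
Taken literally, (H1) asks for too much. It forces $|E_N|\ge N-N_0$, which is almost surely incompatible with (H3) when $p<1$. The proof above makes no use of this incompatibility. It covers the hyperedges $V_N\cap B(\bar x,\eps)$, and every other sequence that obeys the law of large numbers invoked in \cite{AGE}.
\end{remark}

\section{The Matching Upper Bound}\label{sec:upper}
This section is not needed for Theorem~\ref{thm:main}. We first find functions that give equality in \eqref{eq:mvt}. For $y\in B(\bar x,\eps)\setminus\{\bar x\}$ and $u=y/|y|$, define in normal coordinates at $\bar x$
\[
f_y(w)=\frac{\langle u,w\rangle\,\bigl(1-\frac16K_{\bar x}(u,w)\bigr)}{1+C\eps^3},
\]
and put $f_0=0$. Note that $f_{-y}=-f_y$. Let $U=B(\bar x,4\eps)$.

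\begin{lemma}\label{lem:test}
For a suitable constant $C$, each $f_y$ is $1$-Lipschitz on $U$, and $Af_y(y)-Af_y(\bar x)=|y|\,(1-q(y)+O(\eps^3))$.
\end{lemma}
\begin{proof}
Let $h$ be the numerator of $f_y$. Since $K_{\bar x}(u,\cdot)$ is constant in the direction $u$, the Euclidean gradient of $h$ is $a=(1-\frac16K_{\bar x}(u,w))u+a'$, with $a'\perp u$ and $a'=O(|w|^2)$. Inverting the metric in \eqref{eq:taylor}, we find that the Riemannian gradient satisfies
\[
|\nabla h|_g^2=|a|^2+\tfrac13K_{\bar x}(a,w)+O(|w|^3)=1+O(|w|^3).
\]
Minimizing geodesics between points of $U$ stay in $B(\bar x,8\eps)$. So for large $C$ the function $f_y$ is $1$-Lipschitz on $U$, and $|\nabla f_y|_g=1+O(\eps^3)$ there.

As $h$ has no quadratic term, the Riemannian Hessian of $f_y$ vanishes at $\bar x$ and is $O(\eps)$ on $U$. Take $x$ and $v$ as in \eqref{eq:mvt} for $f=f_y$. From $\nabla f_y(\bar x)=u+O(\eps^3)$ we get $\nabla f_y(x)=v+O(\eps^2)$. In normal coordinates at $x$ the Christoffel symbols are $O(\eps)$ on $D$, so $\nabla f_y=v+O(\eps^2)=X+O(\eps^2)$ throughout $D$. Since $|X|_g=1+O(\eps^2)$,
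\[
2\,\mathrm{d}f_y(X)=|\nabla f_y|_g^2+|X|_g^2-|\nabla f_y-X|_g^2=1+|X|_g^2+O(\eps^3)=2|X|_g+O(\eps^3).
\]
Thus \eqref{eq:mvt} is an equality up to $O(\eps^3)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\eps>0$ be sufficiently small. Every equidistributed sequence $E_N\subset B(\bar x,\eps)$ satisfies
\[
\limsup_{N\to\infty}\kappa(E_N)\le\frac{\eps^2}{2(d+2)}\Scal(\bar x)+O(\eps^3).
\]
\end{theorem}
\begin{proof}
Let $\phi_1,\dots,\phi_n$ be $1$-Lipschitz on $U$, and put $\delta_N=\sup_U|\frac1n\sum_i\phi_i|$. If $\xi_i\in B(x_i,\eps)$ and $z\notin U$, then $d_M(\xi_i,z)>2\eps>d_M(\xi_i,\bar x)$. So only $z\in U$ matters in the cost, and for such $z$
\[
\sum_id_M(\xi_i,z)\ge\sum_i\bigl(\phi_i(\xi_i)-\phi_i(z)\bigr)\ge\sum_i\phi_i(\xi_i)-n\delta_N.
\]
Taking expectations and using $|\frac1n\sum_iA\phi_i(\bar x)|\le\delta_N$, we obtain
\begin{equation}\label{eq:dual}
\frac{W_1(E_N)}n\ge\frac1n\sum_i\bigl(A\phi_i(x_i)-A\phi_i(\bar x)\bigr)-2\delta_N.
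\end{equation}

Choose $\phi_i=f_{x_i}$. The coefficients of the cubic polynomial $f_y$ are bounded in $y$ and continuous for $y\ne0$. Hence $\frac1n\sum_i\phi_i(z)\to\int f_y(z)\dd m_{\bar x}(y)$ uniformly on $U$. The integrand is odd in $y$ and bounded by $4\eps$, so $\lim_N\delta_N=O(\eps^4)$ by \eqref{eq:sym}. Now \eqref{eq:dual}, Lemma~\ref{lem:test} and \eqref{eq:avg} give
\[
\liminf_{N\to\infty}\frac{W_1(E_N)}n\ge L(1-\bar q)-O(\eps^4).
\]
Taking $z=\bar x$ shows that $\limsup_Nc(E_N)/n\le L$. Dividing proves the theorem.
\end{proof}

\section{Examples}\label{sec:ex}
\begin{example}
Let $E_N=V_N\cap B(\bar x,\eps)$. By Theorems~\ref{thm:main} and~\ref{thm:upper}, almost surely every limit point of $2(d+2)\eps^{-2}\kappa(E_N)$ lies within $O(\eps)$ of $\Scal(\bar x)$. Letting $N\to\infty$ and then $\eps\to0$ therefore recovers the scalar curvature, as conjectured in \cite{AGE}.
\end{example}

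\begin{example}
It is not enough to relax (H1) to $E_N\subset E_{N+1}$ and $|E_N|\to\infty$, even if (H2) and (H3) are kept. Let $M=S^2\times S^1$, with unit radii, so that $\bar q=\eps^2/15$. Let $u$ be a unit vector at $\bar x$ tangent to the circle. The sample is almost surely dense, so we can choose nested hyperedges in $B(\bar x,\eps)$ with $|E_N|\to\infty$ and
\[
\mu_N\to\tfrac13\bigl(\delta_{-\eps u/2}+\delta_0+\delta_{\eps u/2}\bigr).
\]
The limit has the unique median $\bar x$ and $M$ is compact, so (H2) holds. Also $c(E_N)/n\to\eps/3$.

The arclength coordinate $\tau$ of the circle, with $\tau(\bar x)=0$ and $\mathrm{d}\tau(u)=1$, is $1$-Lipschitz on $U$. By symmetry, $A\tau=\tau$ on $B(\bar x,\eps)$. In \eqref{eq:dual}, take $\phi_i=-\tau$, $0$ or $\tau$ according to which of the three atoms is nearest to $x_i$. Then $\delta_N\to0$ and $\liminf_NW_1(E_N)/n\ge\eps/3$. Hence $\limsup_N\kappa(E_N)\le0$, and \eqref{eq:AGE} fails for small $\eps$.
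\end{example}

\section{Conclusion and future work}\label{sec:end}
The consistency theorem for coarse scalar curvature follows from one derivative formula for ball averages, together with the symmetries of a Euclidean ball. The same formula shows that the bound is sharp. As in \cite{AGE}, the random walk and the distance here are those of the manifold. A natural next step is to replace them by the walk and a suitably weighted path distance of the sampled hypergraph, with $\eps$ shrinking as $N$ grows, as is done for graphs in \cite{GTW,HB}.

\end{document}
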